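\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Spec}{Spec}

\title{A Short Convergence Proof for the Riccati Iteration in Infinite-Horizon Mean-Field Linear-Quadratic Zero-Sum Stochastic Differential Games}
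\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Y.~Wang proposed a monotone iteration for the coupled Riccati equations of an infinite-horizon mean-field linear-quadratic zero-sum game. We give a short proof that it is well defined and converges to the unique stabilizing solution, and we obtain all the properties asserted for the iterates. The assumptions are positive definite control weights for the minimizer, positive semidefinite and detectable reduced state weights, and one feedback of the minimizer against which the maximizer's Riccati equations have a positive semidefinite stabilizing solution with the usual sign conditions. A single energy estimate gives the stability of every closed loop in the proof, including the limiting one. Only It\^o's formula and the mean-square Lyapunov criterion are quoted. The printed statement needs two corrections, one in the recursion and one in the class of reference feedbacks. Scalar examples show that both are necessary.
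\end{abstract}

\noindent\textbf{Keywords:} game-theoretic Riccati equation, stabilizing solution, mean-field system, policy iteration

\section{Introduction}

Linear-quadratic problems for mean-field stochastic differential equations lead to two coupled Riccati equations, one for the fluctuation of the state and one for its mean \cite{Yong}. For zero-sum games on a finite horizon, see \cite{SWW,AD}. On an infinite horizon, Li, Shi and Yong \cite{LSY} describe the saddle points through stabilizing solutions of two algebraic Riccati equations (AREs) whose quadratic terms are indefinite.

Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR} showed how to solve a deterministic indefinite ARE through a sequence of sign-definite ones. Their recursion was carried over to stochastic equations in \cite{FA,DI}, to games with both controls in the noise in \cite{W25}, and to the mean-field setting in \cite{W26}. The convergence theorem of the last paper, \cite[Theorem~3.6]{W26}, is our subject. Its proof takes the results for the first equation from \cite{W25} and repeats the arguments for the second. At each step it constructs new output injections to propagate detectability, and it invokes an existence theorem for sign-definite AREs. It then identifies the limit by comparison with a stabilizing solution that is taken as given.

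Our proof has three parts.
\begin{itemize}
\item \emph{One equation.} The coupled AREs are the diagonal blocks of one ordinary stochastic ARE, so nothing is proved twice (Proposition~\ref{prop:lift}).
\item \emph{One stability estimate.} Lemma~\ref{lem:key} applies to every matrix that lies between $0$ and the reference solution and has nonnegative residual. It makes no reference to earlier iterates, so detectability need not be propagated. It also applies to the limit, and so proves that a stabilizing solution exists.
\item \emph{No Riccati existence theory.} Given that estimate, each subproblem is solved by minimizing the trace over a compact set (Lemma~\ref{lem:step}).
\end{itemize}
The result is Theorem~\ref{thm:main}. Under the sign, reference-feedback and detectability assumptions (H1) and (H2) below, it gives every conclusion of \cite[Theorem~3.6]{W26}.

Two slips in the printed statement must be corrected, because each makes it false (Section~\ref{sec:ex}). First, the equation for $\hat Z^{(k)}$ contains $P^{(k+1)}$ in terms where the increment $Z^{(k)}$ belongs. We use the form given in \cite[Lemma~3.5]{W26}. Second, the reference system is only required to be stabilizable, whereas the proof in \cite{W26} uses its stability, which is also what \cite{W25} assumes. We impose a condition equivalent to stability. It excludes only those reference feedbacks for which the conclusion fails (Remark~\ref{rem:full}).

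Several ingredients are old. The recursion is strategy iteration in the sense of Hoffman and Karp \cite{HK}, and a game interpretation appears already in \cite{LFAR}. The dissipation matrix goes back to Willems \cite{Wil}. Lemma~\ref{lem:step} uses one step of Kleinman's method \cite{Kle}, and a different trace extremum is used to solve AREs in \cite{AZ}. Proposition~\ref{prop:lift} restates the usual separation of mean and fluctuation \cite{Yong,AD}. The new ingredient, as far as we know, is Lemma~\ref{lem:key}. Its proof uses the familiar change of sign that makes a convex--concave problem monotone \cite{Roc}. Closest to it in spirit is the work of Sun and Yong \cite{SY}, who split the state according to the players and solve the game ARE for a stable system without mean-field terms, under uniform convexity and concavity.

Section~\ref{sec:pre} sets up the problem and the iteration. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:ex} the two examples.

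\section{Preliminary}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order $\preceq$, and $\mathbb C^-$ is the open left half-plane.
\item $M[V]=V^\top MV$ for a symmetric matrix $M$ and a vector or matrix $V$. The symbol $(V_1;V_2)$ stacks $V_1$ above $V_2$.
\item $\|\varphi\|_T^2=\E\int_0^T|\varphi(t)|^2dt$. All processes are progressively measurable, with $\|\varphi\|_T<\infty$ for finite $T$. We write $\varphi\in L^2$ if $\sup_T\|\varphi\|_T<\infty$. Initial states are deterministic.
\item A sum $\sum_l$ runs over the components of the driving Brownian motion.
\end{itemize}

\subsection{The Mean-Field Game in an Infinite Horizon}

Let $w=(w_1,\dots,w_r)$ be a standard Brownian motion. Player~1 chooses $u_1\in\mathbb R^{m_1}$ to maximize, and Player~2 chooses $u_2\in\mathbb R^{m_2}$ to minimize,
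\[
\E\int_0^\infty\left\{\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}[(X;u)]+\begin{pmatrix}\bar Q&\bar S^\top\\ \bar S&\bar R\end{pmatrix}[(\E X;\E u)]\right\}dt,
\]
where both weights are symmetric, $u=(u_1;u_2)$, and the state $X\in\mathbb R^n$ obeys
\[
dX=(AX+\bar A\,\E X+Bu+\bar B\,\E u)\,dt+\sum_l(C_lX+\bar C_l\E X+D_lu+\bar D_l\E u)\,dw_l .
\]
For each coefficient $\Pi$ put $\hat\Pi=\Pi+\bar\Pi$. Subscripts $1,2$ denote the blocks belonging to the players, as in $B=(B_1\ B_2)$, $D_l=(D_{l,1}\ D_{l,2})$, $S=(S_1;S_2)$ and $R=(R_{ij})$. For $P,\hat P\in\mathbb S^n$ set
\begin{align*}
Q(P)&=PA+A^\top P+\textstyle\sum_lP[C_l]+Q, &\hat Q(\hat P,P)&=\hat P\hat A+\hat A^\top\hat P+\textstyle\sum_lP[\hat C_l]+\hat Q,\\
S(P)&=B^\top P+\textstyle\sum_lD_l^\top PC_l+S, &\hat S(\hat P,P)&=\hat B^\top\hat P+\textstyle\sum_l\hat D_l^\top P\hat C_l+\hat S,\\
R(P)&=R+\textstyle\sum_lP[D_l], &\hat R(P)&=\hat R+\textstyle\sum_lP[\hat D_l],
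\intertext{and, when the inverses exist,}
K(P)&=-R(P)^{-1}S(P), &\hat K(\hat P,P)&=-\hat R(P)^{-1}\hat S(\hat P,P),\\
\cG(P)&=Q(P)-R(P)^{-1}[S(P)], &\cF(\hat P,P)&=\hat Q(\hat P,P)-\hat R(P)^{-1}[\hat S(\hat P,P)].
\end{align*}
The set $\Dom\cG$ is defined by $R_{11}(P)\prec0$ and $R_{22}(P)\succ0$. The set $\Dom\cF$ is defined by these conditions together with $\hat R_{11}(P)\prec0$ and $\hat R_{22}(P)\succ0$. On $\Dom\cG$ the Schur complement
\[
R^\sharp(P)=R_{11}(P)-R_{22}(P)^{-1}[R_{21}(P)]
\]
is negative definite, so $R(P)$ is invertible. We define $\hat R^\sharp(P)$ in the same way. The coupled AREs of the game are
\begin{equation}\label{eq:game}
\cG(P)=0,\qquad \cF(\hat P,P)=0,\qquad(\hat P,P)\in\Dom\cF .
\end{equation}

\subsection{Some Useful Results and the Iteration}

The system $dx=Ax\,dt+\sum_lC_lx\,dw_l$ is denoted by $(A,\{C_l\})$. Its Lyapunov operator on $\mathbb S^n$ is $\cL(Y)=YA+A^\top Y+\sum_lY[C_l]$. The classical mean-square Lyapunov criterion \cite{Damm,DMS} states that the following are equivalent: $\E|x(t)|^2\to0$ for every $x(0)$; $x\in L^2$ for every $x(0)$; and $\Spec\cL\subset\mathbb C^-$. We then call the system \emph{stable}. Two standard consequences are needed.

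\begin{lemma}\label{lem:lyap}
Let $(A,\{C_l\})$ be stable.
\begin{enumerate}
\item[(i)] $\cL$ is invertible, and $\cL(Y)\preceq0$ implies $Y\succeq0$.
\item[(ii)] If $dx=(Ax+f_0)dt+\sum_l(C_lx+f_l)dw_l$, then $\|x\|_T^2\le c\,(|x(0)|^2+\sum_{l\ge0}\|f_l\|_T^2)$, with $c$ independent of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula gives $Y[x(0)]=-\E\int_0^\infty\cL(Y)[x]\,dt$ for the unforced system, which proves (i). For (ii), take $Y\succeq0$ with $\cL(Y)=-2I$ and integrate the inequality $\frac{d}{dt}\E\,Y[x]\le-\E|x|^2+c\sum_{l\ge0}\E|f_l|^2$.
\end{proof}

A gain $\Theta$ is \emph{stabilizing} if $(A+B\Theta,\{C_l+D_l\Theta\})$ is stable. We denote the Lyapunov operator of this closed loop by $\cL_\Theta$. A pair $(\Theta,\hat\Theta)$ is \emph{stabilizing} if, in addition, $\hat A+\hat B\hat\Theta$ is Hurwitz.

Consider a cascade
\begin{equation}\label{eq:cascade}
dx=Ax\,dt+\sum_lC_lx\,dw_l+\sum_l\hat C_l\hat x\,dw_l',\qquad d\hat x=\hat A\hat x\,dt,
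\end{equation}
where $w'$ is either $w$ or an independent copy. It is stable exactly when $(A,\{C_l\})$ is stable and $\hat A$ is Hurwitz. Necessity is immediate, and sufficiency follows from Lemma~\ref{lem:lyap}(ii). Applied to $(X-\E X,\E X)$, this shows that our stabilizing pairs are the MF-$L^2$-stabilizers of \cite{LSY,W26}.

As in \cite{W26}, we take $R$ and $\hat R$ to be invertible, so that $K(0)$ and $\hat K(0,0)$ are defined. For $L,\hat L\in\mathbb R^{m_2\times n}$ put
\[
\Theta_L=K(0)+(0;L),\qquad A_L=A+B\Theta_L,\qquad C_{lL}=C_l+D_l\Theta_L,
\]
and define $\hat\Theta_L=\hat K(0,0)+(0;\hat L)$, $\hat A_L$ and $\hat C_{lL}$ likewise. When Player~2 is held to this \emph{reference feedback}, the AREs of Player~1 are
\begin{equation}\label{eq:ref}
\begin{aligned}
PA_L+A_L^\top P+\textstyle\sum_lP[C_{lL}]+\cG(0)+R_{22}[L]-R_{11}(P)^{-1}[W]&=0,\\
\hat P\hat A_L+\hat A_L^\top\hat P+\textstyle\sum_lP[\hat C_{lL}]+\cF(0,0)+\hat R_{22}[\hat L]-\hat R_{11}(P)^{-1}[\hat W]&=0,
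\end{aligned}
\end{equation}
where
\[
W=B_1^\top P+\textstyle\sum_lD_{l,1}^\top PC_{lL}+R_{12}L,\qquad
\hat W=\hat B_1^\top\hat P+\textstyle\sum_l\hat D_{l,1}^\top P\hat C_{lL}+\hat R_{12}\hat L.
\]
The gains of a solution are $\Theta_L-(R_{11}(P)^{-1}W;0)$ and $\hat\Theta_L-(\hat R_{11}(P)^{-1}\hat W;0)$. The gains of a solution of \eqref{eq:game} are $K(P)$ and $\hat K(\hat P,P)$. A solution of coupled AREs is called \emph{stabilizing} when its pair of gains is stabilizing.

\begin{definition}
$\cA$ is the set of $(L,\hat L)$ for which \eqref{eq:ref} has a stabilizing solution $(P_L,\hat P_L)$ with $R_{11}(P_L)\prec0$ and $\hat R_{11}(P_L)\prec0$. The subset on which $P_L\succeq0$ and $\hat P_L\succeq0$ is denoted by $\cA_+$.
\end{definition}

The set $\cA$ is the one defined in \cite{W26}, since the stabilizability required there follows from the existence of a stabilizing solution.

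The iteration starts at $P^{(0)}=\hat P^{(0)}=0$. Given $P^{(k)}$ and $\hat P^{(k)}$, put
\[
K^{(k)}=K(P^{(k)}),\qquad A_{(k)}=A+BK^{(k)},\qquad C_{l,(k)}=C_l+D_lK^{(k)},
\]
and define $\hat K^{(k)}=\hat K(\hat P^{(k)},P^{(k)})$, $\hat A_{(k)}$ and $\hat C_{l,(k)}$ likewise. Solve, first for $Z$ and then for $\hat Z$,
\begin{equation}\label{eq:sub}
\begin{aligned}
ZA_{(k)}+A_{(k)}^\top Z+\textstyle\sum_lZ[C_{l,(k)}]+\cG(P^{(k)})-R_{22}(P^{(k)}+Z)^{-1}[N_2]&=0,\\
\hat Z\hat A_{(k)}+\hat A_{(k)}^\top\hat Z+\textstyle\sum_lZ[\hat C_{l,(k)}]+\cF(\hat P^{(k)},P^{(k)})-\hat R_{22}(P^{(k)}+Z)^{-1}[\hat N_2]&=0,
\end{aligned}
\end{equation}
where
\[
N_i=B_i^\top Z+\textstyle\sum_lD_{l,i}^\top ZC_{l,(k)},\qquad
\hat N_i=\hat B_i^\top\hat Z+\textstyle\sum_l\hat D_{l,i}^\top Z\hat C_{l,(k)}\qquad(i=1,2).
\]
The gains of a solution are
\begin{equation}\label{eq:subgain}
K^{(k)}-\bigl(0;R_{22}(P^{(k)}+Z)^{-1}N_2\bigr),\qquad
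\hat K^{(k)}-\bigl(0;\hat R_{22}(P^{(k)}+Z)^{-1}\hat N_2\bigr).
\end{equation}
Let $(Z^{(k)},\hat Z^{(k)})$ be the stabilizing solution, and set $P^{(k+1)}=P^{(k)}+Z^{(k)}$ and $\hat P^{(k+1)}=\hat P^{(k)}+\hat Z^{(k)}$.

The assumptions are as follows.
\begin{enumerate}
\item[(H1)] $R_{22}\succ0$, $\hat R_{22}\succ0$ and $\cA_+\neq\emptyset$.
\item[(H2)] There are factorizations $\cG(0)=\sum_{l=0}^rE_l^\top E_l$ and $\cF(0,0)=\hat E^\top\hat E$ that are detectable. That is, for some $\Gamma$ and $\hat\Gamma$, the system $(A_{(0)}+\Gamma E_0,\{C_{l,(0)}+\Gamma E_l\})$ is stable and $\hat A_{(0)}+\hat\Gamma\hat E$ is Hurwitz.
\end{enumerate}

\section{The Main Results}\label{sec:main}

\subsection{Structure of the Coupled AREs}

Define a game without mean-field terms, with $2n$ states and $2r$ independent noises, as follows. Put $\bm\Pi=\diag(\Pi,\hat\Pi)$ for $\Pi=A,B_i,Q,S_i,R_{ij}$, and
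\[
\bm C_l=\begin{pmatrix}C_l&0\\0&0\end{pmatrix},\quad
\bm C_{r+l}=\begin{pmatrix}0&\hat C_l\\0&0\end{pmatrix},\quad
\bm D_{l,i}=\begin{pmatrix}D_{l,i}&0\\0&0\end{pmatrix},\quad
\bm D_{r+l,i}=\begin{pmatrix}0&\hat D_{l,i}\\0&0\end{pmatrix}
\]
for $1\le l\le r$. Let $\mathbb D\subset\mathbb S^{2n}$ be the space of matrices $\bm P=\diag(P,\hat P)$. A pair $(\Theta,\hat\Theta)$ defines the \emph{block gain} $\bm\Theta$ with $\bm\Theta_i=\diag(\Theta_i,\hat\Theta_i)$, and we write $\bm L=\diag(L,\hat L)$.

\begin{proposition}\label{prop:lift}
The enlarged game has the following properties.
\begin{enumerate}
\item[(i)] For $\bm P\in\mathbb D$ we have $\bm R_{ij}(\bm P)=\diag(R_{ij}(P),\hat R_{ij}(P))$ and $\bm{\mathcal G}(\bm P)=\diag(\cG(P),\cF(\hat P,P))$, and $\bm K(\bm P)$ is the block gain of $(K(P),\hat K(\hat P,P))$. In the same way, the two equations in \eqref{eq:ref}, or in \eqref{eq:sub}, are the diagonal blocks of the first one written for the enlarged data with unknown in $\mathbb D$, and the gains correspond.
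\item[(ii)] A block gain is stabilizing if and only if its pair is stabilizing.
\item[(iii)] Under \textup{(H2)}, $\bm{\mathcal G}(0)$ has a detectable factorization.
\end{enumerate}
\end{proposition}

\begin{proof}
Block multiplication gives
\[
\sum_{l=1}^{2r}\bm D_{l,i}^\top\bm P\bm C_l=\diag\Bigl(\sum_{l=1}^rD_{l,i}^\top PC_l,\ \sum_{l=1}^r\hat D_{l,i}^\top P\hat C_l\Bigr),
\]
and the same holds with two factors $\bm C$ or two factors $\bm D$. This proves (i). The closed loop of a block gain has the form \eqref{eq:cascade}, which proves (ii). For (iii), take $\bm E_0=\diag(E_0,\hat E)$, $\bm E_l=\diag(E_l,0)$, $\bm E_{r+l}=0$ and $\bm\Gamma=\diag(\Gamma,\hat\Gamma)$. The resulting system again has the form \eqref{eq:cascade}.
\end{proof}

\emph{From here through Lemma~\ref{lem:step}, all symbols refer to the enlarged game, and we drop the boldface.} Put
\[
M(P)=\begin{pmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{pmatrix},\qquad H(P,\Theta)=M(P)[(I;\Theta)].
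\]
The definitions give
\begin{gather}
H(Y,\Theta)-H(P,\Theta)=\cL_\Theta(Y-P),\label{eq:affine}\\
M(P)(I;K(P))=(\cG(P);0),\qquad M(P)[(x;u)]=\cG(P)[x]+R(P)[u-K(P)x].\label{eq:square}
\end{gather}
A \emph{trajectory} is a process $\xi=(x;u)$ with $dx=(Ax+Bu)dt+\sum_l(C_lx+D_lu)dw_l$. Trajectories form a vector space. For two of them, It\^o's product rule gives
\begin{equation}\label{eq:ito}
\E\int_0^T\xi'^\top\bigl(M(P)-M(Y)\bigr)\xi\,dt=x'(0)^\top(Y-P)x(0)-\E\,x'(T)^\top(Y-P)x(T).
\end{equation}
In particular,
\begin{equation}\label{eq:diss}
\E\int_0^T\bigl(M(P)-M(Y)\bigr)[\xi]\,dt\le(Y-P)[x(0)]\qquad\text{whenever }Y\succeq P.
\end{equation}

The next statement is the usual uniqueness argument. It needs no sign conditions, so it also applies to the AREs in \eqref{eq:ref} and \eqref{eq:sub}, which have the same form with other coefficients.

\begin{proposition}\label{prop:unique}
The equation $\cG(P)=0$ has at most one solution with $K(P)$ stabilizing.
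\end{proposition}

\begin{proof}
Let $P$ and $Y$ be two such solutions, and let $\xi$ and $\xi'$ be closed-loop trajectories of $K(P)$ and $K(Y)$. By \eqref{eq:square}, $M(P)\xi=0=M(Y)\xi'$, so the left side of \eqref{eq:ito} vanishes. Letting $T\to\infty$ gives $x'(0)^\top(Y-P)x(0)=0$ for all initial states.
\end{proof}

\subsection{Convergence Analysis of the Iteration}

Assume (H1) and (H2), and fix a reference feedback $L$ from $\cA_+$. Let $U\succeq0$ be the corresponding stabilizing solution of \eqref{eq:ref}, and let $(F_L;G_L)$ be its gain, so that $G_L=K_2(0)+L$. Completing the square in the first control by means of \eqref{eq:ref}, and using \eqref{eq:square} at $P=0$, we get
\begin{align}
M(U)[(y;\,F_Ly+a;\,G_Ly)]&=R_{11}(U)[a]\le0,\label{eq:upper}\\
M(0)[(z;\,K_1(0)z;\,K_2(0)z+b)]&=\textstyle\sum_{l\ge0}|E_lz|^2+R_{22}[b]\ge0\label{eq:lower}
\end{align}
for all vectors $y,a,z,b$. Since $R_{ii}(\cdot)$ is nondecreasing, the compact interval $0\preceq P\preceq U$ lies in $\Dom\cG$. Define
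\[
\cS=\{P\in\mathbb D:\ 0\preceq P\preceq U,\ \cG(P)\succeq0\}.
\]
For $P\in\cS$ and any gain of the form $\Theta=(K_1(P);G)$, identity \eqref{eq:square} gives
\begin{equation}\label{eq:pos}
H(P,\Theta)=\cG(P)+R_{22}(P)[G-K_2(P)]\succeq0 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $P\in\cS$ and $\Theta=(K_1(P);G)$. If $H(Y,\Theta)\preceq0$ for some $Y\succeq P$, then $\Theta$ is stabilizing.
\end{lemma}

\begin{proof}
Let $\xi=(x;u)$ be a trajectory with $u=\Theta x$. We show that $\xi\in L^2$. Since $M(Y)[\xi]\le0$, inequality \eqref{eq:diss} bounds $\E\int_0^TM(P)[\xi]\,dt$ uniformly in $T$. By \eqref{eq:pos}, both $\cG(P)x$ and $u-K(P)x$ lie in $L^2$. The first identity in \eqref{eq:square} therefore gives
\[
M(P)\xi\in L^2 .
\]

We now split $\xi$ into trajectories of the two kinds in \eqref{eq:upper} and \eqref{eq:lower}. Let $y$ solve the state equation with $y(0)=0$ and control $(u_1-K_1(0)(x-y);\,G_Ly)$. This is a linear equation for $y$, forced by $x$. Call the resulting trajectory $\eta$, and put $\zeta=\xi-\eta$ and $z=x-y$. Then, for some processes $a$ and $b$,
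\[
\eta=(y;\,F_Ly+a;\,G_Ly),\qquad \zeta=(z;\,K_1(0)z;\,K_2(0)z+b).
\]
Set
\[
\nu_T=\|\eta\|_T+\|\zeta\|_T,\qquad J_T=\E\int_0^T\bigl(M(0)[\zeta]-M(U)[\eta]\bigr)dt .
\]
Below, $c$ denotes constants independent of $T$.

\emph{Lower bound for $J_T$.} By \eqref{eq:upper} and \eqref{eq:lower},
\[
\|a\|_T^2+\|b\|_T^2+\textstyle\sum_{l\ge0}\|E_lz\|_T^2\le cJ_T .
\]
The process $y$ solves the stable closed loop of $(F_L;G_L)$, forced by $B_1a$ and $D_{l,1}a$. The process $z$ solves the stable system $(A_{(0)}+\Gamma E_0,\{C_{l,(0)}+\Gamma E_l\})$, forced by $B_2b-\Gamma E_0z$ and $D_{l,2}b-\Gamma E_lz$. Hence Lemma~\ref{lem:lyap}(ii) gives $\nu_T^2\le c(1+J_T)$.

\emph{Upper bound for $J_T$.} Since $\xi=\zeta+\eta$,
\[
M(0)[\zeta]-M(U)[\eta]=\bigl(M(0)-M(P)\bigr)[\zeta]+\bigl(M(P)-M(U)\bigr)[\eta]+(\zeta-\eta)^\top M(P)\xi .
\]
Because $0\preceq P\preceq U$, inequality \eqref{eq:diss} applies to the first two terms on the right. The Cauchy--Schwarz inequality applies to the third, so
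\[
J_T\le P[x(0)]+\nu_T\|M(P)\xi\|_T\le c(1+\nu_T).
\]

Together the bounds give $\nu_T^2\le c(1+\nu_T)$. Thus $\nu_T$ is bounded in $T$, and $\xi=\eta+\zeta\in L^2$.
\end{proof}

Next we rewrite the subproblem. Fix $P\in\cS$. For $Y=P+Z\in\Dom\cG$, let $\cR(Y)$ be the left side of \eqref{eq:sub} with $P$ in place of $P^{(k)}$. Let $N=(N_1;N_2)$, and let $\Theta(Y)=K(P)-(0;R_{22}(Y)^{-1}N_2)$ be the gain \eqref{eq:subgain}. By \eqref{eq:affine} and \eqref{eq:square},
\[
H(Y,K(P)+V)=\cG(P)+\cL_{K(P)}(Z)+N^\top V+V^\top N+R(Y)[V].
\]
Completing the square over $V=(0;V_2)$ gives
\begin{equation}\label{eq:best}
\cR(Y)=H(Y,\Theta(Y))\preceq H\bigl(Y,(K_1(P);G)\bigr)\qquad\text{for every }G.
\end{equation}
Completing it over all $V$ and comparing with \eqref{eq:square} gives $\cG(Y)=\cG(P)+\cL_{K(P)}(Z)-R(Y)^{-1}[N]$. By the Schur complement formula for $R(Y)^{-1}$, this reads
\begin{equation}\label{eq:res}
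\cG(Y)=\cR(Y)-R^\sharp(Y)^{-1}\bigl[N_1-R_{12}(Y)R_{22}(Y)^{-1}N_2\bigr].
\end{equation}

\begin{lemma}\label{lem:step}
For each $P\in\cS$ there is $Y\in\cS$ such that $Y\succeq P$, $\cR(Y)=0$ and $\Theta(Y)$ is stabilizing.
\end{lemma}

\begin{proof}
The set $\{Y\in\mathbb D:P\preceq Y\preceq U,\ \cR(Y)\preceq0\}$ is compact. It contains $U$, by \eqref{eq:best} with $G=G_L$ and \eqref{eq:upper}. Let $Y$ be an element of least trace, and put $\Theta=\Theta(Y)$. Then $H(Y,\Theta)=\cR(Y)\preceq0$, so $\Theta$ is stabilizing by Lemma~\ref{lem:key}.

As $\Theta$ is a block gain, $H(0,\Theta)$ lies in $\mathbb D$, and the invertible operator $\cL_\Theta$ maps $\mathbb D$ into itself, hence onto itself. So some $Y'\in\mathbb D$ solves $H(Y',\Theta)=0$. By \eqref{eq:pos},
\[
H(P,\Theta)\succeq H(Y',\Theta)\succeq H(Y,\Theta),
\]
and \eqref{eq:affine} with Lemma~\ref{lem:lyap}(i) yields $P\preceq Y'\preceq Y$. Also $\cR(Y')\preceq H(Y',\Theta)=0$ by \eqref{eq:best}. Minimality of the trace forces $Y'=Y$, so $\cR(Y)=H(Y,\Theta)=0$. Finally, \eqref{eq:res} and $R^\sharp(Y)\prec0$ give $\cG(Y)\succeq0$.
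\end{proof}

We return to the notation of Section~\ref{sec:pre}. Recall that a pair of gains is stabilizing exactly when the two associated Lyapunov operators have spectrum in $\mathbb C^-$. This is how (a$_k$) and (b$_k$) are phrased in \cite{W26}.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}. Then the iteration is well defined, and the following hold for every $k\ge0$.
\begin{enumerate}
\item[(a$_k$)] System \eqref{eq:sub} has exactly one solution $(Z^{(k)},\hat Z^{(k)})$ whose pair of gains \eqref{eq:subgain} is stabilizing. It satisfies $Z^{(k)}\succeq0$ and $\hat Z^{(k)}\succeq0$.
\item[(b$_k$)] For every $(L,\hat L)\in\cA_+$ we have $P^{(k+1)}\preceq P_L$ and $\hat P^{(k+1)}\preceq\hat P_L$, and the gains
\[
\bigl(K_1^{(k+1)};\,K_2(0)+L\bigr),\qquad\bigl(\hat K_1^{(k+1)};\,\hat K_2(0,0)+\hat L\bigr)
\]
form a stabilizing pair.
\item[(c$_k$)] For $j=k,k+1$ we have $P^{(j)}\in\Dom\cG$ and $(\hat P^{(j)},P^{(j)})\in\Dom\cF$. With $Y=P^{(k+1)}$, $\hat Y=\hat P^{(k+1)}$, and $N_i,\hat N_i$ evaluated at $(Z^{(k)},\hat Z^{(k)})$,
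\begin{align*}
\cG(Y)&=-R^\sharp(Y)^{-1}\bigl[N_1-R_{12}(Y)R_{22}(Y)^{-1}N_2\bigr],\\
\cF(\hat Y,Y)&=-\hat R^\sharp(Y)^{-1}\bigl[\hat N_1-\hat R_{12}(Y)\hat R_{22}(Y)^{-1}\hat N_2\bigr].
\end{align*}
\end{enumerate}
Moreover, \eqref{eq:game} has a unique stabilizing solution, and $(P^{(k)},\hat P^{(k)})$ converges to it monotonically.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lift} we may argue in the enlarged game, again without boldface. Fix $L$, $U$ and $\cS$ as above.

\textbf{Step 1. The iterates.} By (H2), $P^{(0)}=0\in\cS$. If $P^{(k)}\in\cS$, Lemma~\ref{lem:step} supplies a stabilizing solution $Z^{(k)}\succeq0$ of \eqref{eq:sub} with $P^{(k+1)}\in\cS$. It is unique by Proposition~\ref{prop:unique}. This proves (a$_k$) for all $k$, and shows that the iterates do not depend on $L$.

The inclusion $\cS\subset\Dom\cG$ and identity \eqref{eq:res} give (c$_k$). Membership in $\cS$ gives the bound in (b$_k$). The stability in (b$_k$) is Lemma~\ref{lem:key} with $P=P^{(k+1)}$, $G=G_L$ and $Y=U$, whose hypothesis holds by \eqref{eq:upper}. As $L$ was arbitrary, (b$_k$) follows.

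\textbf{Step 2. The limit.} The sequence $P^{(k)}$ is nondecreasing in the compact set $\cS$, so it converges to some $P^*\in\cS$, and $Z^{(k)}\to0$. All coefficients in (c$_k$) are bounded on $\cS$, and the $N_i$ are linear in $Z^{(k)}$. Hence $\cG(P^*)=0$, that is, $H(P^*,K(P^*))=0$. Lemma~\ref{lem:key} with $P=Y=P^*$ and $G=K_2(P^*)$ shows that $K(P^*)$ is stabilizing. Uniqueness is Proposition~\ref{prop:unique}.
\end{proof}

\begin{remark}\label{rem:full}
Replacing $\cA$ by $\cA_+$ loses nothing. Assume $R_{22}\succ0$, $\hat R_{22}\succ0$ and (H2), and take any reference feedback in $\cA$. We argue in the enlarged game. Identities \eqref{eq:upper} and \eqref{eq:lower} remain valid, since they do not use $U\succeq0$.

First, the feedback lies in $\cA_+$ if and only if $\Theta_L$ is stabilizing, which is the property used in Step~1 of the proof in \cite{W26}. Indeed, $H(0,\Theta_L)\succeq0\succeq H(U,\Theta_L)$. If $\Theta_L$ is stabilizing, Lemma~\ref{lem:lyap}(i) gives $U\succeq0$. The converse is Lemma~\ref{lem:key} with $P=0$ and $Y=U$.

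Second, (b$_0$) cannot hold for a feedback outside $\cA_+$. If the first subproblem has a stabilizing solution $Z^{(0)}$ with gain $\Theta$, then $H(Z^{(0)},\Theta)=0\preceq H(0,\Theta)$, so $Z^{(0)}\succeq0$. The bound $U\succeq Z^{(0)}$ then forces $U\succeq0$. Thus, whenever the conclusions of \cite[Theorem~3.6]{W26} hold for all of $\cA$, we have $\cA=\cA_+$ and Theorem~\ref{thm:main} applies.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

The following examples show that both corrections are needed. In each, $n=m_1=m_2=r=1$ and $R=\diag(-1,1)$, and every coefficient not listed, barred or unbarred, is zero.

\begin{example}[The condition $\cA\neq\emptyset$ is not enough]
Let $A=2$, $B_1=1$ and $Q=3$. Then (H2) holds with $E_0=\hat E=\sqrt3$ and $E_1=0$. For $L=\hat L=0$, each equation in \eqref{eq:ref} has the form $P^2+4P+3=0$. The root $P=-3$ gives the closed-loop drift $2+P=-1$, so $(0,0)\in\cA$. All the printed assumptions of \cite[Theorem~3.6]{W26} therefore hold. But $B_2=0$, so the first subproblem is $4Z+3=0$, with closed-loop drift $2$. It has no stabilizing solution, and the iteration cannot start.
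\end{example}

\begin{example}[The second equation must contain the increment]
Let $A=-\tfrac12$, $\bar C_1=1$, $Q=1$ and $\bar Q=-1$. Then
\[
\cG(P)=1-P,\qquad\cF(\hat P,P)=P-\hat P .
\]
Assumptions (H1) and (H2) hold, with $L=\hat L=0$ and $P_L=\hat P_L=1$. The iteration \eqref{eq:sub} reaches the stabilizing solution $(1,1)$ in one step.

The recursion printed in \cite[Theorem~3.6]{W26} has $P^{(k+1)}$ in place of $Z$ in $\sum_lZ[\hat C_{l,(k)}]$ and in $\hat N_2$. Here it reads
\[
-\hat Z^{(k)}+P^{(k+1)}+P^{(k)}-\hat P^{(k)}=0 .
\]
Since $P^{(k)}=1$ for $k\ge1$, it gives $\hat P^{(k)}=2$ for all $k\ge2$. This limit does not solve \eqref{eq:game}.
\end{example}

\end{document}
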